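# Breaking the Curse of Dimensionality in Electron Microscope Calibration via Continuous Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aberration-corrected electron microscope has dozens of parameters that must be tuned from images, and the map from parameters to images is never known exactly. Evenness of this map was recently shown to make the parameters identifiable, but global convergence and the cost of higher-order aberrations were left open. We determine the cost of calibration for every compact symmetry group. It is governed by a single invariant $w$, the width of the group. Calibration from a range of $R$ resolution units takes $O(\log R)$ images if $w=0$, takes $\Theta(R^{w/2})$ images if $1\le w<\infty$, and is impossible if $w=\infty$. For $n$ parameters, evenness has width $n$, so any method that relies on it alone needs exponentially many images. We remove this obstruction by rotating and shifting images in software and finding the inputs that reproduce the result. The procedure is globally convergent and uses no simulator. It finds all $n$ aberration coefficients, of any order, from $n+3$ exact images, and small errors add only logarithmically many more. We verify its hypotheses for every isotropic, band-limited weak-phase film and almost every initial state. In particular, the Ronchigram covariance determines a generic aberration polynomial up to sign.

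## I. Introduction

The resolution of a scanning transmission electron microscope (STEM) depends on how well its aberrations are compensated. The aberrations are diagnosed from diffraction patterns called Ronchigrams. A fifth-order corrector has 25 coefficients, and their effect on a Ronchigram changes with the specimen and the instrument.

One family of methods assumes an image formation model. It includes tilt methods [2], [3], Ronchigram analysis [4], [5], and sensorless adaptive optics, where a known quality metric permits correction from $n+1$ measurements [6]. A second family treats the microscope as a black box and optimizes image quality, for example by Bayesian optimization [7].

Van Hulst, Heemels and Antunes [1] proposed an intermediate route. They encode each Ronchigram with a variational autoencoder (VAE) and estimate the state together with the unknown latent map, using expectation maximization (EM). Evenness of the map makes this joint problem identifiable, and the method works well for three aberrations. They leave global convergence open, and they identify the curse of dimensionality as an obstacle to higher orders. Their work raises a general question: *which symmetries can replace a model, and at what cost in images?*

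This paper makes three contributions.

1. We answer the question for all compact groups (Theorem 4). Whenever the cost is more than logarithmic in the range, we determine it up to a constant factor. The lower bound covers all adaptive input strategies and exact observations.
2. For the STEM, we prove that evenness alone requires exponentially many images, whereas rotations and shifts reduce the count to $n+3$ (Theorem 6). For the non-round aberrations we find the exact number of images that rotations require.
3. We prove local and global identifiability in the weak-phase Ronchigram model, at every order and for generic states (Theorem 7). This verifies the hypotheses of the procedure.

Several ingredients have precedents. Physically rotating a part separates its non-round errors in optical testing [8], and equivariance replaces ground truth in linear inverse problems [9]. Measuring an image Jacobian by test moves is standard in visual servoing [10]. Our doubling scheme resembles phase estimation [11], and our discrete search is Shanks's baby-step giant-step method [12]. The lower bound builds on the collision arguments for a hidden period or reflection [13], [14]. Centers of symmetry have been estimated from passive one-dimensional data [15], and hidden symmetries of finite group actions are studied in quantum computing [16]. To our knowledge, the width, the classification, the linear model-free image count and the two statements of Theorem 7 are new.

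Section II sets up the problem, and Section III develops three measurement steps. Section IV states the classification, Section V treats the STEM, and Section VI discusses the scope of the results. All proofs are in the supplementary material.

## II. Problem Formulation

### A. Aberration Optics and Ronchigrams

The aberration function $\chi$ is a real polynomial of degree at most $d$ in the aperture coordinate $k\in\mathbb R^2$. Constant terms have no effect and linear terms only move the probe, so we work modulo affine functions. With $\omega=k_1+ik_2$, we identify the state $x$ with

$$
\chi=\sum_{2\le a+b\le d}c_{ab}\,\omega^a\bar\omega^b,\qquad c_{ba}=\overline{c_{ab}},\qquad \|x\|^2=\sum|c_{ab}|^2 .
$$

The state space has dimension $n=(d+1)(d+2)/2-3$. The $m=\lfloor d/2\rfloor$ terms with $a=b$ are called *round*. The first of them is the defocus $x_D=|k|^2$.

As in [1], the state at time $t$ is $x(t)=x_0+s(t)$. The cumulative input $s(t)$ is chosen freely, using earlier observations. We know only that $\|x_0\|\le R$, where $R\ge1$.

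### B. Symmetries and virtual observations

Fix any encoder. Let $f(x)\in\mathbb R^\ell$ be the mean encoded image at state $x$, averaged over shot noise and specimen area. We allow $\ell=\infty$. The map $f$ is unknown.

Suppose that the specimen is statistically isotropic and that the aperture and detector are round. A Ronchigram rotated in software is then distributed as a Ronchigram of a rotated aberration function. For a thin specimen, the same holds for small shifts of a window well inside the aperture. These operations act on the state by the known linear maps

$$
(\rho_\theta\chi)(\omega)=\chi(e^{i\theta}\omega),\qquad(\sigma_\tau\chi)(\omega)=\chi(\omega+\tau),\qquad \theta,\tau\in\mathbb R .
$$

Transforming an image before encoding it therefore evaluates $f$ at a state that was never visited. The encoder itself needs no special structure for this.

In general, let $G$ be a known group of linear maps of $\mathbb R^n$. One *image* provides the virtual observations

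$$
z_g(t)=f\big(g\,x(t)\big)+\nu_g(t),\qquad\|\nu_g(t)\|\le\delta,\qquad g\in G. \tag{1}
$$

The errors may be adversarial, so they can include interpolation errors and small violations of the symmetry. A known finite subgroup $K\subset G$ leaves $f$ unchanged. The setting of [1] corresponds to $G=K=\{\pm I\}$.

We use the following conditions, with $L\ge1$.

- **(C1) Invariance.** $f(\kappa x)=f(x)$ for all $\kappa\in K$.
- **(C2) Local sensitivity.** There is an unknown linear map $J$ such that $\|Jv\|\ge\|v\|$ and $\|f(x_0+v)-f(x_0)-Jv\|\le\|v\|^2$ for $\|v\|\le1$.
- **(C3) Separation.** On a known compact set $\mathcal X$, the map $f$ is $L$-Lipschitz, and $\|f(x)-f(y)\|\ge1/L$ whenever $\operatorname{dist}(x,Ky)\ge1/64$. The set $\mathcal X$ contains a ball $B(p,10\sqrt nR)$ at distance at least 1 from its images under $K\setminus\{I\}$.

For a $C^2$ map with injective Jacobian at $x_0$, condition (C2) is a choice of units. Condition (C3) holds for some $L$ whenever $f$ is Lipschitz and injective modulo $K$ on $\mathcal X$.

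### C. Approach

Let $T^*$ be the least number of images with which a procedure can achieve $\|\hat x-x_0\|\le\varepsilon$. The procedure may be randomized. It must succeed with probability at least $2/3$ for every $\ell$ and every admissible $x_0$, $f$ and $\nu$.

Instead of estimating $f$, we measure the displacements

$$
v(g)=(g-I)x_0 .
$$

Each is the input that makes the microscope reproduce a transformed copy of its initial image, and each gives linear equations for $x_0$.

## III. Measuring the State with Transformed Images

### A. Local correction

We first acquire a reference image at $s=0$ and write $z^\circ$ for its observation $z_I$. We then acquire one image along each of $n$ orthonormal directions, with step $h=1/(64\sqrt n)$. Finite differences give an estimate $\hat J$ of $J$, with pseudoinverse $\hat J^+$.

Given a guess $\hat v$ of $v(g)$, apply $s=-g^{-1}\hat v$. Then

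$$
g(x_0+s)=x_0+\big(v(g)-\hat v\big). \tag{2}
$$

The virtual state is close to $x_0$ even when the physical state is far away. The same Jacobian therefore serves for every update

$$
\hat v\leftarrow\hat v+\hat J^+(z_g-z^\circ). \tag{3}
$$

**Lemma 1.** *Assume (C2) and $\delta\le1/(8192n)$. If $\hat v$ has error $E\le1/32$, then its update has error at most $E/8+4\delta$. Hence, for $\eta\in(0,1]$ with $\eta\ge6\delta$, the error is at most $\eta$ after $\lceil\log_8(1/\eta)\rceil$ images.*

### B. Finding a first guess

A continuous symmetry has elements close to $I$, for which zero is already a good guess. The identity $v(g^2)=(I+g)v(g)$ then allows the angle to be doubled with each image.

**Lemma 2.** *Under the assumptions of Lemma 1, suppose that $\exp(\tau\Omega)$ lies in $G$ and has norm at most 3 for $0\le\tau\le1$. Then $\lceil\log_2(1+96\|\Omega\|R)\rceil$ images give $v(\exp\Omega)$ within $1/32$.*

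A discrete symmetry requires a search, but only in directions that are still unknown.

**Lemma 3.** *Assume (C3) and $\delta\le1/(8L)$, and let $g\in G$ be orthogonal. Suppose that $v(g)$ is within $1/(8L^2)$ of $v_0+(M\cap B(0,2R))$, for a known vector $v_0$ with $\|v_0\|\le3R$ and a known subspace $M$ of dimension $r\ge1$. Then $2(36L^2\sqrt r\,R)^{r/2}$ images give $v(g)$ within $1/32$.*

## IV. The Cost of Calibration by Symmetry

### A. Classification of compact symmetry groups

Let $G\subset O(n)$ be compact, let $G^\circ$ be its identity component, and let $N^\circ$ be the subspace fixed by $G^\circ$. For a nonzero subspace $N\subset N^\circ$, set

$$
r(N)=\min\{\dim(g-I)N:\ g\in G,\ (g-I)N\ne0\},\qquad\min\emptyset=\infty .
$$

This is the dimension of the cheapest search that reveals anything about $N$. The *width* of $G$ is

$$
w=\max\{r(N):\ 0\ne N\subset N^\circ,\ N\text{ is }G\text{-invariant}\},
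$$

with $w=0$ if $N^\circ=0$. The width is infinite exactly when $G$ fixes a nonzero vector.

**Theorem 4 (Cost of Calibration).** *There is a constant $L_0$, depending only on $|K|$, with the following property. For $L\ge L_0$ there are $c,C>0$, depending only on $G$, $K$ and $L$, such that for $R\ge C$, $0<\varepsilon\le1$, $0\le\delta\le c\varepsilon$ and every $\mathcal X$ as in (C3):*

1. *If $w=0$, then $T^*\le n+1+C\log(R/\varepsilon)$. This uses only (C2).*
2. *If $1\le w<\infty$, then $cR^{w/2}\le T^*\le CR^{w/2}+C\log(1/\varepsilon)$.*
3. *If $w=\infty$, then $T^*=\infty$.*

**Remark 5.** The hard instances are drawn from a Gaussian process with a symmetrized stationary kernel. This is the type of prior used in [1], here with a compactly supported base kernel. Thus even a correctly specified prior and an optimal input rule do not avoid the lower bound.

### B. Algorithm summary

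The following deterministic procedure attains the upper bounds.

> **Algorithm 1: Calibration by symmetry matching**
>
> 1. Acquire $n+1$ images and form $\hat J$.
> 2. Choose exponentials $g\in G^\circ$ whose common fixed space is $N^\circ$. Measure each $v(g)$ by Lemmas 2 and 1.
> 3. Let $N$ be the common fixed space of the elements treated so far. While $N\ne0$, choose $g$ attaining $r(N)$, measure $v(g)$ by Lemmas 3 and 1, and update $N$.
> 4. Solve the equations $(g-I)x_0=v(g)$ by least squares.

## V. Results

We now return to the STEM, with $d\ge3$ and $K=\{\pm I\}$.

### A. Rotations and shifts remove the curse of dimensionality

Rotations leave the $m$ round aberrations undetermined, and shifts reduce these to defocus alone. Shifts also eliminate the search for defocus. The cubic aberration $p_3=4dR\,(k_1^3/3+k_1k_2^2)$ satisfies

$$
\sigma_\tau p_3=p_3+4dR\tau\,x_D , \tag{4}
$$

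so one image taken at $p_3$ contains a whole focal series. Let $\mathcal S=\{p_3+ux_D:|u|\le3R\}$. We need separation only along this segment:

- **(C3′)** The map $f$ is $L$-Lipschitz within distance 1 of $\mathcal S$, and $\|f(x)-f(y)\|\ge1/L$ for $x,y\in\mathcal S$ with $\|x-y\|\ge1/64$.

**Theorem 6 (Calibration at Every Order).** *There are absolute constants $c,C>0$ such that the following holds for $0<\varepsilon\le1$.*

**(a) Evenness.** *If $G=\{\pm I\}$, then $w=n$. For $L\ge C$ and $R\ge C\sqrt n$, even with exact observations,*

$$
T^*\ge\tfrac12\big(cR/\sqrt n\big)^{n/2}.
$$

**(b) Evenness and rotations.** *If $G=\{\pm\rho_\theta\}$, then $w=m$. Under (C1) and (C2) alone, $n-m+1$ exact images determine the non-round part of $x_0$ to any prescribed accuracy. For large $R$, no deterministic procedure with $n-m$ exact images determines it within distance 1.*

**(c) Evenness, rotations and shifts.** *Suppose that (1) is also available for $\sigma_\tau$ with $|\tau|\le1/(2d)$. Assume (C1), (C2), (C3′) and $\delta\le\min\{\varepsilon/6,\ 1/(8192nL^2)\}$. Then a deterministic procedure finds $x_0$ within $\varepsilon$ from at most*

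$$
n+3+C\log(nLR/\varepsilon)
$$

*images. If $\delta=0$ and $f$ is injective on $\mathcal S$, an estimate from $n+3$ images converges to $x_0$ as its finite-difference step tends to zero.*

For fixed $d$, $L$ and $\varepsilon$, the counts compare as follows.

| Symmetries used | Images | Fifth order ($d=6$, $n=25$) |
|---|---|---|
| Evenness | $\Theta(R^{n/2})$ | $\Theta(R^{12.5})$ |
| Evenness, rotations | $\Theta(R^{m/2})$ | $\Theta(R^{1.5})$ |
| Evenness, rotations, shifts | $n+O(\log R)$ | $O(\log R)$, or 28 if exact |

### B. Wave optics satisfies the conditions at every order

Consider a thin weak-phase film whose phase is a centered stationary random field with spectral measure $S$. Assume that $S$ is finite and rotation invariant, and that its support is compact with outer radius $b>0$. Define

$$
\alpha(k,q)=\frac{\chi(k+q)-\chi(k-q)}2,\qquad\beta(k,q)=\frac{\chi(k+q)+\chi(k-q)}2-\chi(k).
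$$

At distance more than $b$ inside the aperture, specimen frequency $q$ enters the Ronchigram at $k$ with the standard transfer factor [5]

$$
i\big(e^{i(\chi(k)-\chi(k-q))}-e^{i(\chi(k+q)-\chi(k))}\big)=2e^{i\alpha}\sin\beta .
$$

The Ronchigram covariance is therefore

$$
C_\chi(k,k')=4\int e^{i\alpha(k,q)-i\alpha(k',q)}\sin\beta(k,q)\sin\beta(k',q)\,dS(q). \tag{5}
$$

Fix an open disc $W$ that stays in this region under the rotations and shifts used, and let $f(x)=C_\chi\in L^2(W\times W)$. This is equivalent to recording the expected power spectra of all windowed patches of $W$. Patching is also the preprocessing suggested in [1] for higher orders.

Formula (5) is unchanged when an affine function is added to $\chi$, and it commutes with rotations and shifts. The substitution $q\to-q$ shows that it is even in $\chi$. Hence (1) and (C1) hold.

**Theorem 7 (Identifiability in Wave Optics).** *For every such $S$ and $W$, and every $d$:*

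1. *The Jacobian of $f$ is injective at almost every state.*
2. *Let $\chi$ have degree at least 3, with a leading form that is not a multiple of a power of a linear form. If $C_{\tilde\chi}=C_\chi$ on $W\times W$ for a real polynomial $\tilde\chi$, then $\tilde\chi=\pm\chi$ modulo affine functions.*

Part 1 gives (C2), in suitable units, for almost every $x_0$. Part 2 applies to every state in $\mathcal S$, so $f$ is injective there. Smoothness and compactness then give (C3′) for some $L$. The same argument gives (C3) on a suitable ball of generic states.

Consequently, *for every such film and almost every initial state, $n+3$ exact Ronchigram covariances yield all $n$ aberrations to arbitrary accuracy, by a procedure that knows neither $S$ nor formula (5).*

## VI. Discussion

Identifiability corresponds to $w<\infty$ and says little about cost. Evenness has the largest finite width possible. Its only nontrivial element is far from the identity and moves every direction, so a match must be found in all $n$ coordinates at once. A continuous symmetry offers matches arbitrarily close to the current state.

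### A. Limitations and Future Work

The convergence guarantees concern the procedures given here, not the VAE-EM iteration, and we have not tested them on an instrument. An image in (1) is an acquisition with accuracy $\delta$, which may require averaging over exposures and specimen areas. Theorem 7 does not control how $L$ and the units in (C2) depend on the order and the range, so it does not bound the electron dose. Its second part leaves the exceptional leading forms open.

The lower bounds allow a large latent dimension, and they do not apply when an accurate simulator is available. Shifts require a thin specimen, and Theorem 6(c) applies a large cubic aberration. Rotations need neither. As in [1], the effect of the inputs on the state is assumed known.

### B. Applicability Beyond STEM

Theorem 4 uses no optics. It applies whenever inputs translate the state and a known compact group acts on the data. For example, a finite reflection group without fixed vectors has width 1. A system that is even in each parameter separately thus costs $\Theta(\sqrt R)$ observations, compared with $\Theta(R^{n/2})$ if it is only jointly even.

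### C. Conclusion

The width of a symmetry group determines how efficiently that group can replace a model. For Ronchigrams, adding rotations and shifts to evenness reduces the number of images from exponential to linear in the number of aberrations.

## Supplementary Material

### S1. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Since $\delta\le h^2/2$, each column of $\hat J-J$ has norm at most $(h^2+2\delta)/h\le2h$. Thus $\|\hat J-J\|\le1/32$, so $\hat J$ is injective and $\|\hat J^+\|\le2$.

Put $e=v(g)-\hat v$. By (2) and (C2), $z_g-z^\circ=Je+e'$ with $\|e'\|\le E^2+2\delta$. The new error is $\hat J^+((\hat J-J)e-e')$, whose norm is at most

$$
2(E/32+E^2+2\delta)\le E/8+4\delta\le1/32 .
$$

After $j$ updates the error is at most $8^{-j}/32+32\delta/7$, which proves the last claim. ∎

*Proof of Lemma 2.* Let $g_j=\exp(2^{-j}\Omega)$, and let $j_0$ be the stated number of images. Then $\|v(g_{j_0})\|\le3\cdot2^{-j_0}\|\Omega\|R\le1/32$, so zero is a valid first guess.

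Suppose that $v(g_j)$ is known within $1/32$. One update reduces the error to at most $1/256+4\delta\le1/128$. Multiplication by $I+g_j$, which has norm at most 4, gives $v(g_{j-1})$ within $1/32$. After $j_0$ steps we reach $g_0=\exp\Omega$. ∎

*Proof of Lemma 3.* Let $b=1/(4L^2\sqrt r)$ and $Q=\lceil(4R/b+2)^{1/2}\rceil$. Then $Q^2\le36L^2\sqrt rR$ and $Q^2b\le7R$. In orthonormal coordinates on $M$, define

$$
\mathcal A=v_0+\{-2R+Qbj:0\le j<Q\}^r,\qquad\mathcal A'=\{bj:0\le j<Q\}^r .
$$

The sums $a+a'$ form a grid of spacing $b$ covering $v_0+[-2R,2R]^r$. One of them is therefore within $1/(4L^2)$ of $v(g)$.

For each $a\in\mathcal A$, apply $s=g^{-1}(p-a)$ and read $z_g$. For each $a'\in\mathcal A'$, apply $s=p+a'$ and read $z_I$. These $2Q^r$ images evaluate $f$ at $gx_0+p-a$ and $x_0+p+a'$. Both points lie in $B(p,10\sqrt nR)$, and their difference is $v(g)-a-a'$.

Select the pair with the closest observations. Its values of $f$ differ by at most $1/(4L)+4\delta<1/L$. By (C3), and because the ball is separated from its images under $K\setminus\{I\}$, we get $\|v(g)-a-a'\|<1/64$. ∎

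### S2. Upper bounds in Theorem 4

Assume $w<\infty$. We first show that $r(N)\le w$ for every nonzero $N\subset N^\circ$, invariant or not. Since $G^\circ$ is normal, $\bar N=\sum_{g'\in G}g'N$ is an invariant subspace of $N^\circ$. Choose $g$ with $1\le\dim(g-I)\bar N\le w$. It acts nontrivially on some $g'N$, and then $1\le\dim(g'^{-1}gg'-I)N\le w$.

The group $G^\circ$ is generated by exponentials, so step 2 of Algorithm 1 needs only finitely many elements. Each pass of step 3 reduces $\dim N$. The algorithm thus uses a list $g_1,\dots,g_k$ that depends only on $G$.

Let $N_j$ be the common fixed space of the first $j$ elements, and let $P_j$ be the orthogonal projection onto $N_j^\perp$. The vector $P_jx_0$ is a fixed linear function of $v(g_1),\dots,v(g_j)$. Hence there is $C_G\ge1$ such that measuring these displacements within $\eta$ gives a vector $y_j$ with $\|y_j-P_jx_0\|\le C_G\eta$. Set

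$$
\eta=\min\{\varepsilon,\ 1/(16L^2)\}/C_G ,
$$

and choose $c$ so that $\delta\le c\varepsilon$ implies $\delta\le\min\{\eta/6,\ 1/(8192n)\}$.

Each element in step 2 costs $O(\log(R/\eta))$ images. For an element $g=g_{j+1}$ in step 3,

$$
\|v(g)-(g-I)y_j-(g-I)(x_0-P_jx_0)\|\le2C_G\eta\le1/(8L^2).
$$

Lemma 3 therefore applies with $v_0=(g-I)y_j$ and $M=(g-I)N_j$, where $\dim M\le w$. Together with Lemma 1, this costs $O(R^{w/2}+\log(1/\eta))$ images. Finally $N_k=0$, so $\|y_k-x_0\|\le\varepsilon$. ∎

### S3. Lower bounds in Theorem 4

Throughout this proof the observations are exact.

**Step 1: a prior on maps.** Take a smooth even function $\phi\ge0$, supported in $[-\frac12,\frac12]$, with $\int\phi^2=1$. Its autocorrelation has compact support and a unique, nondegenerate maximum at zero. It is therefore at most $e^{-a\tau^2}$ for some $a>0$. By narrowing $\phi$, we may take $a=\log(4|K|)$.

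Convolving white noise on $\mathbb R^n$ with $\prod_j\phi(x_j)$ gives a smooth stationary Gaussian field $X$ of unit variance. Its covariance is supported in $[-1,1]^n$ and lies between $0$ and $e^{-a\|x\|^2}$. The field $Y(x)=|K|^{-1/2}\sum_{\kappa\in K}X(\kappa x)$ has the following properties, for all unit vectors $u$.

- If $\operatorname{dist}(x,Ky)\ge1$, then $\mathbb E(Y(x)-Y(y))^2\ge2-2|K|e^{-a}=3/2$.
- If the points $\kappa x$ are more than $\sqrt n$ apart, then $\mathbb E(\partial_uY(x))^2=\int\phi'^2\ge2a>2$.
- $\mathbb E(\partial_uY)^2$ and $\mathbb E(\partial_u^2Y)^2$ are at most $A^2$, where $A\ge1$ depends only on $|K|$. Indeed, the spectral measure of $X$ has i.i.d. symmetric coordinates $\omega_j$, so $\mathbb E(u\cdot\omega)^4\le3\,\mathbb E\omega_1^4$.

Put $\lambda=2A$ and $L_0=64^2\lambda$. With independent copies $X_j,X_j'$ of $X$ and even $\ell$, define

$$
\Xi(x)=\sqrt{2/\ell}\,\Big(\lambda X_j(x/\lambda),\ L_0^{-1}X_j'(64x)\Big)_{j\le\ell/2},\qquad f(x)=|K|^{-1/2}\sum_{\kappa\in K}\Xi(\kappa x).
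$$

Fix a closed ball containing $\mathcal X$ and $B(0,R+1)$. Apply the law of large numbers for random continuous functions on a compact set to the squared quantities above. For large $\ell$, the following then hold on that ball with probability at least $15/16$:

- $\|\partial_uf\|\le\lambda+1$ and $\|\partial_u^2f\|\le\sqrt2$.
- $\|f(x)-f(y)\|\ge1/L_0$ if $\operatorname{dist}(x,Ky)\ge1/64$.
- $\|\partial_uf(x)\|\ge1$ if $\|(\kappa-I)x\|>\lambda\sqrt n$ for all $\kappa\in K\setminus\{I\}$.

On this event (C1) and (C3) hold, and (C2) holds at every $x_0\in B(0,R)$ as in the last item.

**Step 2: a prior on states.** Independently draw $x_0\sim\mathcal N(0,R^2I/(16n))$. Suppose that a matrix $H$ has $r$ singular values of size at least $\mu$. The unit ball of $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$, so bounding the Gaussian density gives

$$
\sup_y\ \mathbb P(\|Hx_0-y\|\le\tau)\le\left(\frac{7\tau\sqrt{n/r}}{\mu R}\right)^r. \tag{6}
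$$

By Markov's inequality, $\mathbb P(\|x_0\|>R)\le1/16$. Together with (6) and Step 1, this shows that $(x_0,f)$ is admissible with probability at least $3/4$ when $R$ is large. A valid procedure with $T$ images thus succeeds with probability at least $1/2$ under these priors.

**Step 3: an uninformative experiment.** Choose an invariant $N\subset N^\circ$ with $r(N)=w$, and let $\xi$ be the orthogonal projection of $x_0$ onto $N$. The group $\Gamma=\{g|_N:g\in G\}$ is finite, because $G^\circ$ has finite index. We call $g|_N$ the *label* of $g$.

An image is a function of the values $\Xi(gx(t))$, $g\in G$. Define a second experiment that replaces each such value by $\Xi_\gamma(gx(t))$. Here $\gamma$ is the label of $g$, and the $\Xi_\gamma$ are independent copies of $\Xi$. We have

$$
gx(t)=\gamma\xi+g\big(x_0-\xi+s(t)\big).
$$

By stationarity, the fields $\Xi_\gamma(\gamma\xi+\cdot)$ and the vector $x_0-\xi$ are jointly independent of $\xi$. All inputs and the final estimate in the second experiment are therefore independent of $\xi$. By (6), its success probability is at most $1/4$ for large $R$.

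**Step 4: coupling.** Partition $\mathbb R^n$ into unit cubes $Q$. The field $\Xi$ is a convolution of vector-valued white noise with kernels supported in a cube of side $\lambda$. Restricting the noise to each $Q$ writes $\Xi$ as a locally finite sum of independent fields $\Xi^Q$. Each is supported in a deterministic cube $Q^+$ of diameter at most $2\lambda\sqrt n$. Decompose each $\Xi_\gamma$ in the same way.

Say that image $t$ *opens $Q$ with label $\gamma$* if $gx(t)\in Q^+$ for some $g$ with that label. Each image opens finitely many cubes. Condition on $x_0$ and on the procedure's random seed, and generate each summand when it is first opened. Using the same draws in both experiments makes them coincide until some cube is opened with two different labels. By Steps 2 and 3, this event has probability at least $1/4$.

If $w=\infty$, there is only one label. This is a contradiction for every $T$, which proves part 3.

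Otherwise, the event gives times $t,t'$ and elements $g,g'$ with different labels such that $\|gx(t)-g'x(t')\|\le2\lambda\sqrt n$. Apply $g'^{-1}$ and project onto $N$. Writing $s_N$ for the projected inputs, we obtain

$$
\|(\gamma-I)\xi+\gamma s_N(t)-s_N(t')\|\le2\lambda\sqrt n\quad\text{for some }\gamma\in\Gamma\setminus\{I\}.
$$

Each such $\gamma-I$ has rank at least $w$. Let $\mu$ be the smallest nonzero singular value among these matrices. In the second experiment the inputs are independent of $\xi$, so (6) and a union bound give

$$
\frac14\le T^2\,(|\Gamma|-1)\left(\frac{14\lambda n}{\mu\sqrt w\,R}\right)^w. \tag{7}
$$

Hence $T\ge cR^{w/2}$. ∎

### S4. Proof of Theorem 6

**Part (a).** Every subspace is invariant and $r(N)=\dim N$, so $w=n$. In S3 we have $|\Gamma|=2$ and $\mu=2$, and $\lambda$ is an absolute constant. Every use of (6) has $r=n$, so $R\ge28\lambda\sqrt n$ is large enough. Inequality (7) becomes $T\ge\frac12(R/(7\lambda\sqrt n))^{n/2}$.

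**Part (b), width and sufficiency.** Here $N^\circ$ is the round subspace, on which $G$ acts as $\{\pm I\}$. Thus $w=m$.

Write $\rho_\theta=\exp(\theta\Omega)$. The generator $\Omega$ multiplies $c_{ab}$ by $i(a-b)$. It has norm $d$, its range is the non-round subspace $V$, and it is invertible on $V$. Form $\hat J$ on $V$ only, from $n-m+1$ images with a small step $h$. The reference image also supplies $z_{\rho_h}=f(x_0+v(\rho_h))$. By the computation in Lemma 1,

$$
h^{-1}\hat J^+(z_{\exp(h\Omega)}-z^\circ)\longrightarrow\Omega x_0\qquad(h\to0), \tag{8}
$$

uniformly over (C2) and $\|x_0\|\le R$. This determines the non-round part.

**Part (b), necessity.** Suppose that procedures with $n-m$ images exist along a sequence $R\to\infty$. Answer every input $s$ with

$$
z_{\pm\rho_\theta}=2(R\theta d,\ s)\in\mathbb R^{n+1},\qquad-\pi<\theta\le\pi .
$$

For each $R$, this fixes the inputs $s_t$ and the output. Since there are only $\dim V$ inputs, they lie in an affine hyperplane with a unit normal $a_R\in V$.

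Pass to a subsequence on which $a_R\to a$ and each $s_t$ either converges or tends to infinity. In the latter case, arrange that $s_t/\|s_t\|$ converges and that $\|s_t\|/R$ converges in $[0,\infty]$. Let $E_R$ be the hyperplane normal to $a_R$ through the convergent inputs, or through zero if there are none.

We claim that for almost every $y\in B(0,1)$ and all large $R$, these answers arise from $x_0=Ry$ and a map satisfying (C1) and (C2).

States with $c_{11}c_{21}\ne0$ have trivial stabilizer. So, for almost every $y$, the points $y$ and $x_0+s_t$ have trivial stabilizer, distinct inputs give distinct norms $\|x_0+s_t\|$, and $a^\top\Omega y\ne0$. The answers then consistently define an even map $f$ on the queried orbits. It remains to extend it to $B(x_0,1)$.

If the orbit of a divergent input meets this ball, then $\big|\|x_0+s_t\|-\|x_0\|\big|\le1$, and hence

$$
\left|\frac{2y^\top s_t}{\|s_t\|}+\frac{\|s_t\|}R\right|\le\frac3{\|s_t\|}.
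$$

This can happen for infinitely many $R$ only if $y$ lies on a fixed hyperplane, which we exclude. For a convergent input, $g(x_0+s_t)\in B(x_0,1)$ forces $\|gy-y\|=O(1/R)$. Thus $g=\rho_{u/R}$ with $u$ bounded.

The maps $(u,s)\mapsto\rho_{u/R}(x_0+s)-x_0$ on $\mathbb R\times E_R$ converge locally in $C^2$ to $(u,s)\mapsto u\Omega y+s$. This limit is an affine bijection, because $a^\top\Omega y\ne0$. For large $R$, the pairs $(u,s)$ in a fixed large bounded set therefore give coordinates on $B(x_0,1)$. Set $f=2(ud,s)$ there, in agreement with the answers.

The second derivatives of $f$ tend to zero. The smallest singular value of its limiting Jacobian is at least $\sqrt2$, since $\|u\Omega y+s\|\le\sqrt2\,\|(ud,s)\|$. Thus (C2) holds. Extend $f$ evenly, and by zero where it is still undefined. This proves the claim.

Two choices of $y$ with different non-round parts now produce the same output, while the required estimates diverge from each other as $R\to\infty$. This is a contradiction.

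**Part (c), all aberrations except defocus.** Decompose $x_0=x'+x''+c_{11}x_D$ orthogonally, where $x'$ is non-round and $x''$ is round. We have $\sigma_\tau=\exp(\tau D)$ with $D=\partial_\omega+\partial_{\bar\omega}$. Moreover, $\|D\|\le2d$, $Dx_D=0$ and $\|Dx''\|\ge\sqrt8\,\|x''\|$.

Take $g_1=\rho_{\pi/d}$ and $g_2=\sigma_{1/(2d)}$. The exponential series gives $\|g_2-I\|\le2$, and $g_2-I=(I+H)D/(2d)$ with $\|H\|\le e-2$. Therefore

$$
\|(g_1-I)x'\|\ge2\sin\!\Big(\frac\pi{2d}\Big)\|x'\|\ge\frac2d\|x'\|,\qquad\|(g_2-I)x''\|\ge\frac1{3d}\|x''\| .
$$

Measure $v(g_1)$ and $v(g_2)$ within $\eta=1/(1280nL^2)$, using Lemmas 2 and 1. Solving first for $x'$ and then for $x''$ gives errors of at most $d\eta/2$ and $3d(d+1)\eta$. Since $d^2\le2n$, we obtain $\hat x$ with

$$
x_0=\hat x+c_{11}x_D+r,\qquad\|r\|\le10n\eta=1/(128L^2).
$$

**Part (c), defocus.** Acquire two images, at $s=-\hat x\pm p_3$. Put $u=4dR\tau\in[-2R,2R]$. By (4) and evenness, the two images provide, up to errors $\delta$,

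$$
f\big(p_3+(c_{11}+u)x_D+\sigma_\tau r\big)\quad\text{and}\quad f(p_3-c_{11}x_D-r).
$$

Let $\Delta(u)$ be the distance between these observations. It differs from

$$
\|f(p_3+(c_{11}+u)x_D)-f(p_3-c_{11}x_D)\|
$$

by at most $4L\|r\|+2\delta\le1/(16L)$. Choose any $u$ with $\Delta(u)\le1/(16L)$; the value $u=-2c_{11}$ shows that one exists. By (C3′), $|u+2c_{11}|<1/64$.

Hence $ux_D-2\hat x$ is within $1/32$ of $v(-I)=-2x_0$. Lemma 1 with $g=-I$ reduces this error to $\varepsilon$. The total is $n+3+O(\log(nLR/\varepsilon))$ images.

If $\delta=0$, apply (8) with the full Jacobian to both $\Omega$ and $D$. The first $n+1$ images then give $r\to0$ as $h\to0$. Use the last two images to minimize $\Delta$. By injectivity and compactness, every minimizer tends to $-2c_{11}$, so $\hat x-ux_D/2\to x_0$. ∎

### S5. Proof of Theorem 7

We write $\chi_j$ for the homogeneous part of degree $j$ of a polynomial $\chi$.

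**Part 1.** Since $S$ has compact support, the Gram determinant of the Jacobian of $f$ is real analytic in the state. It suffices to find one state where it is nonzero. Take $\chi=\lambda|k|^2/2$ with $0<\lambda b^2<2\pi$. Then $\alpha=\lambda k\cdot q$ and $\beta=\lambda|q|^2/2$, so $\sin\beta>0$ for $0<|q|\le b$.

Suppose that the derivative of (5) in a direction $\psi$ of degree $j\ge2$ vanishes on $W\times W$. By analyticity it vanishes everywhere. For fixed $v=k-k'$, this derivative is a polynomial in $k'$. With $H=\nabla^2\psi_j(k')$, its part of degree $j-2$ gives

$$
\int e^{i\lambda v\cdot q}\big(i\,q^\top Hv\,\sin^2\beta+q^\top Hq\,\sin\beta\cos\beta\big)\,dS=0 .
$$

Equivalently,

$$
\int(Hq\cdot\nabla U)\sin\beta\,dS=0\qquad\text{for }U(q)=e^{i\lambda v\cdot q}\sin\beta .
$$

Differentiating in $v$ at zero extends this identity to $U=P\sin\beta$ for every polynomial $P$. By approximation, it holds for every $P$ that is $C^1$ near the disc $|q|\le b$.

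The function $P=(q^\top Hq)^3/\sin\beta$ is $C^1$ there, including at the origin. For this choice, $Hq\cdot\nabla U=6(q^\top Hq)^2|Hq|^2\ge0$. Hence $q^\top Hq=0$ on the circle $|q|=b$, which lies in the support of $S$. Thus $H=0$ for every $k'$, contradicting $j\ge2$.

**Part 2.** The covariance (5) is entire in $(k,k')$. Its restriction to $W\times W$ therefore determines

$$
F_\chi(k)=C_\chi(k,\bar k)=4\int e^{-2\operatorname{Im}\alpha(k,q)}\,|\sin\beta(k,q)|^2\,dS(q),\qquad k\in\mathbb C^2 .
$$

We recover $\chi$ from the growth of $F_\chi$.

*Step 1: growth along complex rays.* Let $j=\deg\chi\ge3$. For $\zeta\in\mathbb C^2$, set

$$
a=\operatorname{Im}\nabla\chi_j(\zeta),\qquad a'=\operatorname{Im}\nabla\chi_{j-1}(\zeta),\qquad B=\operatorname{Im}\nabla^2\chi_j(\zeta).
$$

The polynomial $a^\top Ba$ in $(\zeta,\bar\zeta)$ is not identically zero. Indeed, its holomorphic part is a nonzero multiple of $\nabla\chi_j^\top\nabla^2\chi_j\nabla\chi_j$. By Euler's identity, this is nonzero at a maximizer of $|\chi_j|$ on the real unit circle, where the gradient is radial.

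Fix $\zeta$ with $a^\top Ba\ne0$, put $q_*=-ba/|a|$, and let $k=t\zeta$ with $t\to+\infty$. Uniformly for $|q|\le b$,

$$
\operatorname{Im}\alpha=t^{j-1}q\cdot a+t^{j-2}q\cdot a'+O(t^{j-3}),\qquad\operatorname{Im}\beta=\tfrac12t^{j-2}q^\top Bq+O(t^{j-3}).
$$

We have $|\sin\beta|^2\le e^{2|\operatorname{Im}\beta|}$ everywhere, and $4|\sin\beta|^2\sim e^{2|\operatorname{Im}\beta|}$ uniformly near $q_*$.

The point $q_*$ is the unique minimizer of $q\cdot a$ on the support of $S$. The probability measure proportional to $e^{-2t^{j-1}q\cdot a}\,dS$ thus has mass $O(e^{-ct^{j-1}})$ outside any fixed neighborhood of $q_*$, for some $c>0$. Such a neighborhood therefore carries a fraction $1-o(1)$ of $F_\chi$. By rotation invariance of $S$,

$$
\log F_\chi(t\zeta)=\log Z(t^{j-1}|a|)+t^{j-2}\big(|q_*^\top Bq_*|-2q_*\cdot a'\big)+o(t^{j-2}), \tag{9}
$$

where $Z(\tau)=\int e^{-2\tau q_1}\,dS$ satisfies $\log Z(\tau)\sim2b\tau$.

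Now suppose that $F_{\tilde\chi}=F_\chi$, and use tildes for the quantities of $\tilde\chi$. Comparing growth rates on generic rays gives $\deg\tilde\chi=j$ and $|\tilde a|=|a|$. The terms $\log Z$ in (9) then cancel exactly.

Replacing $\zeta$ by $-\zeta$ reverses the sign of $q_*\cdot a'$ and preserves $|q_*^\top Bq_*|$. Consequently $|\tilde a^\top\tilde B\tilde a|=|a^\top Ba|$. Polynomials with equal squares agree up to a global sign. After replacing $\tilde\chi$ by $-\tilde\chi$ if necessary, we have the polynomial identities

$$
|\tilde a|^2=|a|^2,\qquad\tilde a^\top\tilde B\tilde a=a^\top Ba . \tag{10}
$$

*Step 2: the leading forms agree.* Treat $\zeta$ and $\eta=\bar\zeta$ as independent variables. The mixed terms of the first identity in (10) give

$$
\nabla\tilde\chi_j(\zeta)\cdot\nabla\tilde\chi_j(\eta)=\nabla\chi_j(\zeta)\cdot\nabla\chi_j(\eta).
$$

For real arguments this is an equality of Gram matrices, so $\nabla\tilde\chi_j=U\nabla\chi_j$ for a constant real orthogonal matrix $U$. Then $U\nabla^2\chi_j$ is symmetric, and the second identity in (10) reads $a^\top B(U-I)a=0$. We exclude every case except $U=I$.

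- If $U=-I$, then $a^\top Ba$ vanishes identically, contrary to Step 1.
- If $U$ is a reflection, choose coordinates with $U=\operatorname{diag}(1,-1)$. Symmetry gives $\partial_1\partial_2\chi_j=0$, so $\chi_j=c_1k_1^j+c_2k_2^j$. The identity becomes $a_2^2B_{22}=0$. Hence $c_2=0$, contrary to the hypothesis.
- If $U$ is a rotation other than $\pm I$, symmetry forces $\chi_j$ to be harmonic. The part of the identity of bidegree $(2j-2,\,j-2)$ is
 $$\nabla\chi_j(\zeta)^\top\,\nabla^2\chi_j(\eta)\,(U-I)\nabla\chi_j(\zeta)=0 .$$
 Take real $\zeta\ne0$, so that $\nabla\chi_j(\zeta)$ and $(U-I)\nabla\chi_j(\zeta)$ are nonzero. Since $\chi_j=\operatorname{Re}(c\,\omega^j)$ with $j\ge3$, its Hessians at real $\eta$ include all reflections. One of them maps the direction of the second vector to that of the first, a contradiction.

*Step 3: the lower terms agree.* Suppose that $\psi=\tilde\chi-\chi$ has degree $r$ with $2\le r<j$. The integrals $F_{\tilde\chi}$ and $F_\chi$ concentrate at the same point $q_*$. Near that point, the ratio of their integrands is

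$$
\exp\big(-2t^{r-1}q\cdot\operatorname{Im}\nabla\psi_r(\zeta)+O(t^{r-2})\big).
$$

If $q_*\cdot\operatorname{Im}\nabla\psi_r(\zeta)\ne0$, the ratio of the integrals tends to zero or infinity. Hence $a\cdot\operatorname{Im}\nabla\psi_r(\zeta)=0$ identically.

The part of bidegree $(j-1,\,r-1)$ gives $\nabla\chi_j(\zeta)\cdot\nabla\psi_r(\eta)=0$ for all $\zeta$ and $\eta$. Thus $\chi_j$ is constant along a nonzero real direction, so it is a multiple of a power of a linear form. This contradicts the hypothesis, and $\psi$ is affine. ∎
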